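# Data Nets of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A data net, introduced by Effros and Schulman for $K$-clustering under $\ell_2^2$ distortion, is a finite set that contains a good substitute for every possible codeword. Their nets have size $(1/\varepsilon)^{d+1}e^{d\log d+O(d)}(K^4+K^2/\varepsilon^2)$. We determine the optimal size, for all $K$, $\varepsilon$ and $d$, up to a factor $e^{O(d)}$. It is
$$\frac K\varepsilon\left(\frac h\varepsilon\right)^d,\qquad h=\min\Big\{1,\sqrt{\varepsilon+\tfrac1d\ln (K/\varepsilon)}\Big\}.$$
In every fixed dimension this is $\Theta(K/\varepsilon^{d+1})$. The nets are built deterministically, in time linear in the number $n$ of data points. The same tools give a deterministic $(1+\varepsilon)$-approximate $K$-clustering in time $\mathrm{poly}(K)(1/\varepsilon)^{O(d)}n+(1/\varepsilon)^{O(Kd)}$.

## I Introduction

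Geometric optimization over a continuum often begins with a choice of finitely many candidate locations. The number of candidates then governs the cost of every later step, so it is natural to ask how few will do.

We study this question for $K$-clustering with squared error, also called $K$-means or fixed-rate vector quantizer design. The input is the empirical distribution $p$ of a training set $\mathcal T$ of $n$ points in $\mathbb R^d$. A codebook is a set of at most $K$ points, and its distortion is the expected squared distance to the nearest codeword. Let $\Delta$ be the least possible distortion.

Following Effros and Schulman [6], a *data net* is a set $\mathcal Z\subset\mathbb R^d$, together with regions $A_z$ for $z\in\mathcal Z$ and a map $\zeta:\mathbb R^d\to\mathcal Z$, having two properties.

1. *Additive:* every $z\in\mathcal Z$ satisfies $\int_{A_z}\|x-z\|^2\,dp\le\varepsilon\Delta/K$.
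2. *Multiplicative:* $\|x-\zeta(\mu)\|^2\le(1+\varepsilon)\|x-\mu\|^2$ whenever $\mu\in\mathbb R^d$ and $x\notin A_{\zeta(\mu)}$.

Thus any codeword can be rounded into the net, whichever points it serves. Theorem 1 of [6] builds a net of size $(1/\varepsilon)^{d+1}e^{d\log d+O(d)}(K^4+K^2/\varepsilon^2)$ in time growing as $n\log\log n$. Theorem 2 of [6] searches that net for a codebook. We know of no published improvement to the size of data nets, and of no lower bound.

The closest related objects are approximate centroid sets. Those of Matoušek [19] have size linear in $n$. Applying his construction to a coreset removes the dependence on $n$. Suitable coresets have size $O(K^3/\varepsilon^{d+1})$ in fixed dimension [11], or size nearly linear in $K$ with randomization [4]. The resulting sets contain a good codebook, which is a weaker requirement than the two properties above.

For clustering itself, Har-Peled and Mazumdar [12] give a randomized scheme in which $1/\varepsilon$ has exponent $(2d+1)K$. The exponent in [6] is $(d+3)K+O(d)$. Other schemes accept an exponential dependence on $1/\varepsilon$. They include randomized algorithms with running times $2^{\tilde O(K/\varepsilon)}nd$ [15] and, for fixed $d$, $2^{\tilde O(\varepsilon^{1-d})}n\,\mathrm{polylog}\,n$ [3], and a deterministic algorithm polynomial in $n$ and $d$ [5].

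Our main result is a pair of matching bounds. Throughout, $K,d\ge1$, $0<\varepsilon\le1/2$, and
$$L=\ln(K/\varepsilon),\qquad h=\min\{1,\sqrt{\varepsilon+L/d}\}.$$
The letter $C$ denotes an absolute constant that may vary between statements. The constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are also absolute.

**Theorem 1** *A data net of size at most $(K/\varepsilon)(Ch/\varepsilon)^d$ can be constructed deterministically in time $\mathrm{poly}(K)(1/\varepsilon)^{O(d)}n$. One of size at most $(K/\varepsilon)(C/\varepsilon)^d$ can be constructed deterministically in time $\mathrm{poly}(K/\varepsilon)\,(dn+(C/\varepsilon)^d)$.*

**Theorem 2** *There is an absolute constant $c_0>0$ such that, for all $K$, $d$ and $\varepsilon$, some training set in $\mathbb R^d$ has no data net with fewer than $(K/\varepsilon)(c_0h/\varepsilon)^d$ points.*

Compared with [6], the factor $K^4+K^2/\varepsilon^2$ becomes $K$, and the factor $e^{d\log d}$ disappears. The theorems also show a transition. While $d\le L$, each dimension costs a factor of order $1/\varepsilon$. Once $d\ge L/\varepsilon$, the cost per dimension is only of order $1/\sqrt\varepsilon$.

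The structure underlying the net also speeds up the search for a codebook.

**Theorem 3** *For $d\ge2$, a codebook of distortion at most $(1+\varepsilon)\Delta$ can be found deterministically in time*
$$\mathrm{poly}(K)(1/\varepsilon)^{O(d)}\Big[\,n+\big((C/\varepsilon)^{d/2}\lg^2(1/\varepsilon)\big)^K\Big].$$

This bound is aimed at high accuracy, where the exponent of $1/\varepsilon$ is $Kd/2+O(d)$. When $K$ or $d$ is large compared with $1/\varepsilon$, the schemes of [3, 5, 15] can be faster.

Theorems 1 and 3 are proved in Section III from components developed in Sections IV–VI. Theorem 2 is proved in Section VI-C.

## II Preliminaries

We assume that $\mathcal T$ has more than $K$ distinct points, so $\Delta>0$. Running times refer to a real RAM with square roots, logarithms and floors. We write $B(o,R)$ for the closed ball, $e_1$ for the first coordinate vector, and $\rho(A,z)=\int_A\|x-z\|^2dp$. A *scale* is an integer power of two.

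For $\alpha\le R$, the *$\alpha$-grid* of $B(o,R)$ is the part of the lattice $o+(2\alpha/\sqrt d)\mathbb Z^d$ lying in $B(o,R+\alpha)$. It contains $o$, and it comes within $\alpha$ of every point of the ball. By comparison of volumes it has at most $(CR/\alpha)^d$ points, and it can be listed within a time bound of the same form.

To *mark* a sorted list of weighted items *at step $\theta$* is to mark every item at which the running weight reaches a new multiple of $\theta$. The number of marks is at most the total weight divided by $\theta$. Every run of consecutive items of weight at least $\theta$ contains a mark.

We describe nets by cells. A *cell* is a pair $(U,z)$ consisting of a set $U\subseteq\mathbb R^d$ and a target point $z$. A point $x$ is *exceptional* for the cell if $\|x-z\|>(1+2\varepsilon)\|x-\mu\|$ for some $\mu\in U$. For that $\mu$, the triangle inequality gives
$$\|x-\mu\|<\|\mu-z\|/\varepsilon.\tag{1}$$
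Given a threshold $\tau>0$, the cell is *light* if its set $E$ of exceptional points satisfies $\rho(E,z)\le100\tau$.

**Lemma 1** *Suppose the light cells in a list of $N$ cells cover $\mathbb R^d$. In time $O(N\log N)$ the targets can be displaced to form a set $\mathcal Z$ that is a data net with additive bound $204\tau$ and multiplicative factor $(1+\varepsilon)^2(1+2\varepsilon)^2$.*

*Proof:* Each net point is allowed only one region, so we make the targets distinct. Sort them by first coordinate, and move the $i$th target $z$ to $z'=z+(i/N)\varepsilon\sqrt\tau\,e_1$. Let $\zeta(\mu)$ be the displaced target of the first light cell containing $\mu$. Put $A_{z'}=E\cup B(z,\sqrt\tau)$ for a light cell and $A_{z'}=\emptyset$ otherwise.

For a light cell, $\rho(A_{z'},z')\le2(100\tau+\tau)+2\tau$. If $x\notin A_{z'}$ and $\mu\in U$, then $\|x-z'\|\le(1+\varepsilon)\|x-z\|\le(1+\varepsilon)(1+2\varepsilon)\|x-\mu\|$. □

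## III Algorithms

### A Designing the Data Net

1. Compute a codebook $F$ of distortion $W=O(\Delta)$, and put $\tau=\varepsilon W/K$ (Section IV-A).
2. Extend $F$ to a *skeleton* of $O(K/\varepsilon)$ points, and list its gap cells (Section IV-B).
3. Cover the rest of space by the cells of Section IV-C if $d\le L$, and by those of Section IV-D if $d>L$.
4. Apply Lemma 1.

*Proof of Theorem 1:* By Lemma 3, Theorem 4 and Lemma 4, Steps 1 and 2 take time $\mathrm{poly}(K/\varepsilon)dn$. They give $O(K/\varepsilon)$ light cells covering all points that lie in a gap. Theorem 5 or Theorem 6 covers the remaining points within the claimed size and time; note that $h=1$ when $d\le L$.

Lemma 1 yields additive bound $O(\varepsilon\Delta/K)$ and multiplicative factor $1+O(\varepsilon)$. We therefore run the algorithm with $\varepsilon$ divided by a large constant. This increases $h$ by at most a constant factor, so it affects only $C$. For the second assertion, use Section IV-C in every dimension. □

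### B Designing the Codebook

1. Compute the candidate set $Z$ of Section V-A.
2. Partition $\mathcal T$ into groups as in Section V-B, and record the mass, centroid and variance of each group.
3. Among the subsets $\Gamma\subseteq Z$ of size $\min\{K,|Z|\}$, return one that minimizes the score $\sum_G\min_{z\in\Gamma}\rho(G,z)$, where $G$ runs over the groups.

*Proof of Theorem 3:* Apply Theorem 7 to each optimal cluster and sum. This shows that $Z$ contains a codebook of distortion $(1+O(\varepsilon))\Delta$. By Theorem 8, the score of a codebook lies between its distortion and $1+O(\varepsilon)$ times its distortion. Rescaling $\varepsilon$ gives the approximation guarantee.

We have $|Z|\le N:=K(C/\varepsilon)^{d/2}\lg^2(1/\varepsilon)$. Steps 1 and 2 take time $\mathrm{poly}(K)(1/\varepsilon)^{O(d)}n$. Step 3 examines at most $(eN/K)^K$ subsets. Each is scored from the recorded statistics in time $\mathrm{poly}(K)(1/\varepsilon)^{O(d)}$. □

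## IV Deterministic Construction of the Net

### A The Initial Codebook

The next lemma, proved in Section VI-A, takes the place of random sampling.

**Lemma 2** *Let $q$ be a probability distribution on at most $n$ points, and let $0<\delta\le1/2$. In time $\mathrm{poly}(1/\delta)dn$ one can find a set $S$ of $\mathrm{poly}(1/\delta)$ points that meets $B(o,2R)$ whenever $q(B(o,R))\ge\delta$.*

**Lemma 3** *A codebook $F$ of distortion $W=O(\Delta)$ can be found in time $\mathrm{poly}(K)dn$.*

*Proof:* We use the successive sampling scheme of Mettu and Plaxton [21]. In round $i$, with $n_i$ points remaining, apply Lemma 2 to their uniform distribution with $\delta=1/(4K)$. Call the result $S_i$. Move the $\lceil n_i/2\rceil$ points closest to $S_i$ to their nearest points of $S_i$, and set them aside. All rounds together take time $\mathrm{poly}(K)dn$.

Fix an optimal codebook. Let $t_i$ be the least radius at which balls about its codewords contain at least $3n_i/4$ of the remaining points. At least $n_i/2$ points lie in balls that each hold at least $n_i/(4K)$ points. These are within $3t_i$ of $S_i$.

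Let $g(u)$ be the $\lceil u\rceil$th largest squared distance from a training point to the optimal codebook. Then $t_i^2\le g(n_i/4)$, so
$$n_it_i^2\le8\int_{n_i/8}^{n_i/4}g(u)\,du.$$
These intervals have disjoint interiors, and $\int_0^ng=n\Delta$. The mean squared displacement is therefore at most $72\Delta$. By the triangle inequality in $L^2(p)$, a constant-factor solution for the moved data is also a constant-factor solution for $\mathcal T$.

The moved data occupy $\mathrm{poly}(K)\log n$ locations. Farthest-first traversal [8] gives a $4n$-approximate codebook for them. Single-swap local search over these locations, stopped when no swap improves the distortion by a factor $1-1/(CK)$, gives a constant-factor approximation [9, 17]. It makes $O(K\log n)$ swaps and takes time $d\,\mathrm{poly}(K\log n)\le\mathrm{poly}(K)dn$. □

From now on, $D(x)=\mathrm{dist}(x,F)$ and $\nu(A)=\int_AD^2dp$, so $\nu$ has total mass $W$. Fix an order on $F$. The *anchor* $\varphi(x)$ is the first $f\in F$ with $\|x-f\|\le2D(x)$. This rule makes all points at a moderate distance from a tight, isolated group of codewords choose the same anchor.

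### B The Skeleton

**Theorem 4** *Let $\varepsilon W/K\le\tau\le W/K$. In time $\mathrm{poly}(K/\varepsilon)dn$ one can find a set $Y\supseteq F$, called the skeleton, with $|Y|\le K+7W/\tau$ and the following properties.*

*A. (Heavy balls) If $s^2p(B(\mu,s))\ge\tau$ and $D(\mu)\ge10s$, then there are $y,y'\in Y$ with $s\le\|y-y'\|\le2s$ and $\|\mu-y\|\le8\|y-y'\|$.*

*B. (Empty annuli) Let $f\in F$ and $0\le a<b\le\infty$. If no $y\in Y$ has $a<\|y-f\|<b$, then $A=\{x:4a<\|x-f\|<b/4\}$ satisfies $\rho(A,f)\le2\tau$.*

*Proof:* Start with $Y=F$. Each property, once established, survives the addition of more points.

A. The count resembles that of heavy grid cells in [7]. Apply Lemma 2 to $\nu/W$ with $\delta=\tau/(2W)$, obtaining $S$. For $o\in S$ and a scale $R$, call $(o,R)$ *heavy* if $D(o)\ge4R$ and $R^2p(B(o,3R))\ge\tau$. On such a ball $D\ge D(o)/4\ge R$, so $W\ge\tau D(o)^2/(16R^2)$. Hence only $O(L)$ scales need testing for each $o$.

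At each scale choose a maximal family of heavy pairs whose balls $B(o,3R)$ are disjoint. Add $o$ and $o+Re_1$ to $Y$ for each chosen pair. The number of chosen pairs is at most
$$\sum_R\frac{R^2}\tau\,p\{D\ge R\}\le\frac{4W}{3\tau}.$$

For $\mu$ and $s$ as in A, we have $\nu(B(\mu,s))\ge\tau$, so some $o\in S$ is within $2s$ of $\mu$. If $R$ is the scale in $[s,2s)$, then $(o,R)$ is heavy. A chosen center at this scale is within $6R$ of $o$, and so within $8R$ of $\mu$.

B. For each $f\in F$, sort the training points anchored at $f$ by distance from $f$. Give $x$ weight $\|x-f\|^2/n$, mark at step $\tau$, and add the marked points to $Y$. There are at most $4W/\tau$ of them in all. Each can be found by linear-time weighted selection, so the sorting need not be carried out.

Let $x\in A$ and $t=\|x-f\|$; in particular $16a<b$. Points of $F\cap B(f,a)$ are at distance between $3t/4$ and $5t/4$ from $x$. All other points of $F$ are farther than $3t$. Thus $\varphi(x)$ is the first point $f'$ of $F\cap B(f,a)$, independently of $x$. Moreover $\|x-f'\|\in(3a,5b/16)$.

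Every point of $Y$ is at distance at most $2a$ or at least $b-a$ from $f'$. So the run of the list of $f'$ with distances in $(3a,5b/16)$ has no mark, and its weight is below $\tau$. Therefore $\rho(A,f)\le(4/3)^2\tau\le2\tau$. □

With each $\mu\in\mathbb R^d$ we associate the following quantities.

- Its anchor is $f=\varphi(\mu)$, and $r=\|\mu-f\|$. Thus $D(\mu)\ge r/2$.
- Among the distances from $f$ to points of $Y$, $a$ is the largest that is at most $r/20$. The smallest that exceeds $r/20$ is $b$, with $b=\infty$ if there is none.
- Its critical radius is $s=\min\{t\ge0:t^2p(B(\mu,t))\ge\tau\}$, a variant of the radius used in [20].

We say that $\mu$ *lies in a gap* if $r\le\varepsilon b/10$. Otherwise
$$\varepsilon b/10<r<20b.\tag{2}$$

**Lemma 4** *The points that lie in a gap are covered by at most $2|Y|$ light cells, which can be listed in time $d\,\mathrm{poly}(|Y|)$.*

*Proof:* List every triple $(f,a,b)$ such that:

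- $f\in F$, and $a<b$ are consecutive distances from $f$ to $Y$, with $\infty$ appended;
- $b\ge4a$;
- $f$ is the first point of $F\cap B(f,a)$.

The cell of this triple has $U=\{\mu:20a\le\|\mu-f\|\le\varepsilon b/10\}$ and target $f$.

The set $Y\cap B(f,a)$ determines the triple. Its diameter is less than its distance to the rest of $Y$. Any two sets with this property are nested or disjoint, so there are at most $2|Y|$ triples.

If $\mu$ lies in a gap, then $b\ge20r\ge400a$ and $D(\mu)\ge0.95r$. Every point of $F\cap B(f,a)$ is within $1.05r\le2D(\mu)$ of $\mu$, so the anchor $f$ is the first of them. Hence the triple of $\mu$ is listed, and its cell contains $\mu$.

Finally, suppose $x$ is exceptional for a listed cell on account of $\mu\in U$, and put $r=\|\mu-f\|$. Since $x$ is closer to $\mu$ than to $f$, we have $\|x-f\|>r/2\ge4a$. By (1), $\|x-f\|<2r/\varepsilon\le b/5$. Property B shows that the cell is light. □

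### C The Net in Low Dimension

Effros and Schulman place a cloud of net points at every combination of a base point and a relevant length. We use the standard counting argument for hierarchical nets (compare [13]) to select only linearly many combinations.

**Lemma 5** *For a finite set $Y$ and $\Lambda\ge1$, one can list at most $C^d|Y|\lg(2\Lambda)$ pairs $(v,R)$, in time $d\,\mathrm{poly}(|Y|\lg2\Lambda)$, with the following property. If $y\ne y'$ are in $Y$ and $\|y-y'\|/\Lambda\le\ell\le\|y-y'\|$, then some listed pair has $R\le\ell$ and $B(y,20\ell)\subseteq B(v,200R)$.*

*Proof:* Order $Y$ by farthest-first traversal. Let $r_v$ be the distance from $v$ to its predecessors, with $r_v=\infty$ for the first point. For a scale $R$, the prefix $P_R=\{v:r_v>R\}$ comes within $R$ of every point of $Y$. List $(v,R)$ if $v\in P_R$ and another point $v'\in P_R$ is within $10\Lambda R$ of $v$.

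Given $y,y',\ell$, take the scale $R\in(\ell/8,\ell/4]$, and points $v,v'\in P_R$ within $R$ of $y,y'$ respectively. These are distinct and at most $10\Lambda R$ apart. So $(v,R)$ is listed, and $20\ell+R\le200R$.

Call $v$ *young* at $R$ if $R<r_v\le10\Lambda R$. Each point is young at $O(\lg2\Lambda)$ scales. If $(v,R)$ is listed and $v$ is not young, then its witness $v'$ comes after $v$ and is young. The points of $P_R$ that are not young are more than $10\Lambda R$ apart, so at most $3^d$ of them share a witness. This proves the count. Only scales with a young point need to be examined. □

**Construction.** Apply Lemma 5 to the skeleton with $\Lambda=1$. For each pair $(v,R)$ put $\alpha=\varepsilon R/1000$. For each $u$ in the $\alpha$-grid of $B(v,200R)$, list two cells with $U=B(u,\alpha)$.

- The *plain* cell has target $u$.
- The *pulled* cell has as its target the point obtained by moving $u$ a distance $2\alpha$ toward its nearest point of $F$. It is omitted if $u\in F$.

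The pulled cells make it unnecessary to refine the grid near $F$.

**Theorem 5** *In any dimension, this construction lists at most $(K/\varepsilon)(C/\varepsilon)^d$ cells in time $\mathrm{poly}(K/\varepsilon)(C/\varepsilon)^d$. Every point that does not lie in a gap belongs to a light one.*

The size and time follow from Lemma 5. The covering claim is proved in Section VI-B.

### D The Net in High Dimension

When $d>L$, factors $\mathrm{poly}(K/\varepsilon)$ are absorbed by $C^d$. We can then afford a larger auxiliary set, which is constructed in Section VI-A.

**Lemma 6** *Let $\tau=\varepsilon W/K$. In time $\mathrm{poly}(K)(1/\varepsilon)^{O(d)}n$ one can find a set $H\supseteq F$ of size $m\le d\,\mathrm{poly}(K/\varepsilon)$ that meets $B(o,(1+\varepsilon/10)R)$ whenever $R^2p(B(o,R))\ge\tau$.*

**Construction.** Put
$$k=\Big\lceil \frac d{\ln 2m}\Big\rceil,\qquad h'=\sqrt\varepsilon+\frac1{\sqrt k},\qquad\theta=\frac{\varepsilon^2}{20K}.$$
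Call a scale $\alpha$ *admissible* if $\varepsilon^2\theta b/120\le\alpha\le20b$ for some distance $b>0$ between a point of $F$ and a point of $Y$.

Consider every admissible $\alpha$, every average $w$ of $k$ points of $H$ (repetitions allowed), and every $u$ in the $\alpha$-grid of $B(w,12h'\alpha/\varepsilon)$. Search the $\alpha$-grid of $B(u,24\alpha/\sqrt\varepsilon)$ for a target $z$ that makes $(B(u,\alpha),z)$ light. If such targets exist, list one of these cells.

**Theorem 6** *If $d>L$, this construction lists at most $(Ch/\varepsilon)^d$ light cells in time $\mathrm{poly}(K)(1/\varepsilon)^{O(d)}n$. They cover all points that do not lie in a gap.*

*Proof:* We have $1/k=O((L+\ln d)/d)$. If $d\le\varepsilon^{-2}$, then $\ln d\le2L$. Otherwise $(\ln d)/d\le\varepsilon$. Thus $h'=O(h)$.

There are $\mathrm{poly}(K/\varepsilon)\le C^d$ admissible scales and at most $m^k\le me^d\le C^d$ averages. Each combination gives at most $(Ch/\varepsilon)^d$ points $u$.

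For each $u$ we test $(1/\varepsilon)^{O(d)}$ targets. A test takes time $O(dn)$, because $x$ is exceptional exactly when $\|x-z\|>(1+2\varepsilon)\max\{0,\|x-u\|-\alpha\}$. The covering claim is proved in Section VI-B. □

## V Deterministic Approximate $K$-Clustering

### A Candidates for Centroids

Moving a codeword a distance $\ell$ from the centroid of a cluster of mass $w$ adds exactly $w\ell^2$ to the distortion. Grids of relative spacing $\sqrt\varepsilon$ therefore suffice for centroids, as is implicit in [19]. We combine this with skeletons at several thresholds, using coarser grids on the larger skeletons.

**Theorem 7** *Let $d\ge2$. In time $\mathrm{poly}(K/\varepsilon)(dn+(C/\varepsilon)^d)$ one can find a set $Z$ of at most $K(C/\varepsilon)^{d/2}\lg^2(1/\varepsilon)$ points with the following property. If a measure $q\le p$ has mass $w>0$, centroid $\mu$ and distortion $V=\int\|x-\mu\|^2dq$, then*
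$$w\,\mathrm{dist}(\mu,Z)^2=O(\varepsilon V+\varepsilon\Delta/K).$$

*Proof:* We may assume that $\varepsilon$ is a power of two. For $t\in\{1,\frac12,\dots,\varepsilon\}$, let $Y_t$ be a skeleton with threshold $\tau_t=tW/K$. Apply Lemma 5 to $Y_t$ with $\Lambda=200/\varepsilon$. For each pair $(v,R)$, take the $\sqrt{\varepsilon/t}\,R$-grid of $B(v,200R)$. Let $Z$ consist of $F$ and all these grids. Level $t$ contributes at most $C^d(K/t)(t/\varepsilon)^{d/2}\lg(1/\varepsilon)$ points, which gives the size bound.

The quantities $f$ and $r$ of $\mu$ do not depend on $t$, and we may assume $r>0$. If $\mu$ does not lie in a gap of $Y_t$, then (2) lets us take $y=f$ and $\ell=r/20$ in Lemma 5. Hence
$$\mathrm{dist}(\mu,Z)^2\le(\varepsilon/t)r^2.\tag{3}$$

If $\mu$ lies in a gap of $Y_t$, start from
$$wr^2=\int\langle x-f,\mu-f\rangle\, dq\le\int r\|x-f\|\,dq$$
and split the last integral into three parts.

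- Points with $\|x-f\|\le r/2$ contribute at most $wr^2/2$.
- Points with $r/2<\|x-f\|<b/4$ contribute at most $4\tau_t$, by property B.
- The remaining points have $r\le0.4\varepsilon\|x-f\|$ and $\|x-\mu\|\ge0.8\|x-f\|$. They contribute at most $\varepsilon V$.

Thus
$$wr^2\le8\tau_t+2\varepsilon V.\tag{4}$$

If $\mu$ lies in a gap at every level, use (4) with $t=\varepsilon$ and the point $f\in Z$. Otherwise let $t$ be the largest level at which it does not. If $t<1$, combine (3) at level $t$ with (4) at level $2t$.

For $t=1$, let $s$ be the critical radius of $\mu$ at threshold $\tau_1$. The open ball of radius $s$ about $\mu$ has mass at most $\tau_1/s^2$, and its complement has $q$-mass at most $V/s^2$. So $ws^2\le\tau_1+V$. It remains to see that $\mathrm{dist}(\mu,Z)=O(\sqrt\varepsilon s)$. If $s>r/20$, this follows from (3). If $s\le r/20$, it follows from property A and Lemma 5 with $\ell=\|y-y'\|$. □

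### B Grouping the Data

The following is a version of the data reduction in [6, Section V].

**Theorem 8** *Given a set $Z$ of $N$ points, one can partition $\mathcal T$ into $N^2(1/\varepsilon)^{O(d)}$ groups, in time $\mathrm{poly}(N)(1/\varepsilon)^{O(d)}n$, with the following property. For every group $G$ and every nonempty $\Gamma\subseteq Z$, a single point of $\Gamma$ is within $(1+8\varepsilon)\mathrm{dist}(x,\Gamma)$ of every $x\in G$.*

*Proof:* Let $z\in Z$ be nearest to $x$, at distance $t$. Suppose first that some $z'\in Z$ has $\varepsilon t<\|z-z'\|<t/\varepsilon$. Label $x$ by $z$, the scale $R\in[t,2t)$, and its nearest point in the $\varepsilon R$-grid of $B(z,R)$. Otherwise label $x$ by $z$ and the set $I=Z\cap B(z,\varepsilon t)$. Group the points by label. There are at most $N^2(C/\varepsilon)^d\lg(1/\varepsilon)$ labels of the first kind and $N^2$ of the second.

In a group of the first kind, fix a member $x'$. Every member $x$ has $\|x-x'\|\le4\varepsilon\,\mathrm{dist}(x,\Gamma)$, so the point of $\Gamma$ nearest to $x'$ will do.

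In a group of the second kind, any point of $\Gamma\cap I$ is within $(1+\varepsilon)\mathrm{dist}(x,Z)$ of each member $x$. If $\Gamma\cap I$ is empty, then every $z'\in\Gamma$ satisfies $\big|\|x-z'\|-\|z-z'\|\big|\le\varepsilon\|z-z'\|$. The point of $\Gamma$ nearest to $z$ will then do. □

## VI Proofs

### A The Hitting Sets

*Proof of Lemma 2:* We use repeated halving in blocks, as in [2]. Deterministic halving for kernels appears in [18], and the comparison of kernels with balls in [16]. For $t>0$, write $e^{-t\|x-y\|^2}=\langle\Psi_t(x),\Psi_t(y)\rangle$, where the $\Psi_t(x)$ are unit vectors in a Hilbert space.

Consider a block of even size $m$. Divide it into couples, and give the two points of couple $i$ the signs $\chi=\xi_i$ and $\chi=-\xi_i$. Sort by distance the ordered pairs of points from different couples. Cut this list into at most $m$ runs of at most $m$ pairs each.

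Each monomial $\xi_i\xi_j$ arises from eight pairs. For independent uniform signs $\xi_i$, the sum of $\chi(x)\chi(y)$ over a run therefore has second moment at most $8m$. The method of conditional expectations finds, in time $d\,\mathrm{poly}(m)$, signs for which the squares of the run sums total at most $8m^2$. Their absolute values then total at most $3m^{3/2}$. Allowing for one incomplete run and the $2m$ ordered pairs within couples, we get
$$\Big|\sum_{\|x-y\|\le R}\chi(x)\chi(y)\Big|\le6m^{3/2}\quad\text{for all }R.$$
The kernel is a probability mixture of the indicators of $\|x-y\|\le R$. Hence $\|\sum_x\chi(x)\Psi_t(x)\|^2\le6m^{3/2}$. Keeping only the positive points thus changes the mean of $\Psi_t$ by at most $3m^{-1/4}$, for all $t$ at once.

Let $m_0$ be a power of two. Within total variation $1/m_0$, replace $q$ by the uniform distribution on a multiset whose size is the power of two in $[nm_0,2nm_0)$. Halve the multiset repeatedly until $m_0$ points remain; they form $S$. In round $j$, the block size is the least power of two that is at least $m_0j^8$, or the size of the whole multiset if that is smaller.

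The total error is $O(m_0^{-1/4})$. The total time is $\sum_j2^{-j}dn\,\mathrm{poly}(m_0j)=dn\,\mathrm{poly}(m_0)$. Choose $m_0=O(\delta^{-8})$ so that the error is below $\delta^2/2$.

Suppose $q(B(o,R))\ge\delta$ with $R>0$, and take $t=\ln(1/\delta)/R^2$. The function $\langle\Psi_t(o),\Psi_t(x)\rangle$ has $q$-mean at least $\delta^2$. If $S$ missed $B(o,2R)$, its mean over $S$ would be at most $\delta^4\le\delta^2/4$, a contradiction. The case $R=0$ follows by a limit, since $S$ is finite. □

*Proof of Lemma 6:* Put $\eta=\varepsilon/10$ and $\delta=\eta^2\tau/W$. Since $H$ will contain $F$, we need only treat balls $B=B(o,R)$ such that $R^2p(B)\ge\tau$ and $g:=\min_BD\ge\eta R$. For such a ball $\nu(B)\ge g^2\tau/R^2$. It follows that $\nu(B)\ge\delta W$ and $g\le R\sqrt{K/\varepsilon}$.

Sort the data by $D$, weight them by $\nu$, and mark at step $\delta W$, again by selection. The run with $D\in[g,g+2R]$ contains a mark. So one of at most $1/\delta$ known values lies in $[\eta R,(2+\sqrt{K/\varepsilon})R]$. Geometric progressions around these values give $\mathrm{poly}(K/\varepsilon)$ radii, one of which satisfies $R\le R'\le(1+\eta/4)R$. Also, Lemma 2 applied to $\nu/W$ gives a set $S$ with a point within $2R$ of $o$.

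For every $y\in S$ and every listed radius $R'$, form the balls of radius $(1+\eta/4)R'$ centered on the $(\eta R'/4)$-grid of $B(y,2R')$. This family has $\mathrm{poly}(K)(1/\varepsilon)^{O(d)}$ members. One of them contains $B$ and is contained in $B(o,(1+\eta)R)$.

Keep the members of $\nu$-measure at least $\delta W$. By averaging, for any subfamily some data point lies in at least a $\delta$ fraction of its members. The greedy algorithm therefore hits them all with $O(\delta^{-1}dL)$ points. Let $H$ be these points together with $F$. □

### B The Covering Properties

*Proof of the covering claim in Theorem 5:* Let $\mu$ satisfy (2). If $y\ne y'$ are in $Y$ and $\|\mu-y\|\le20\|y-y'\|$, then Lemma 5 puts $\mu$ in a listed ball $U=B(u,\alpha)$ with
$$\alpha\le\varepsilon\|y-y'\|/1000.\tag{5}$$
By (2), one such pair consists of $f$ and a skeleton point at distance $b$ from $f$.

**Case 1: $b\le20r$.** If $s\le r/20$, use the pair supplied by property A. Otherwise use the pair at distance $b<400s$. In either event $\alpha\le0.4\varepsilon s$.

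By (1), a point exceptional for the plain cell is within $\alpha/\varepsilon+2\alpha\le0.8s$ of both $\mu$ and $u$. Hence $\rho(E,u)\le(0.8s)^2p(B(\mu,0.8s))<\tau$, by the definition of $s$.

**Case 2: $b>20r$.** Use the pair at distance $b$. By (2) and (5), $\alpha\le\varepsilon b/1000<r/100$. The point $f'\in F$ nearest to $u$ lies in $B(f,a)$, because all other points of $F$ are at distance at least $b$ from $f$. So $\|f'-f\|\le r/20$. Let $z$ be the pulled target. The segment $[u,z]$ stays at distance at least $0.9r$ from $f'$.

Suppose $\|x-f\|\le r/5$, so that $\|x-f'\|\le r/4$. From any point of the segment, the directions to $x$ and to $f'$ make an angle below $60^\circ$. The segment has length $2\alpha$, and therefore
$$\|x-z\|\le\|x-u\|-\alpha\le\|x-\mu'\|\quad\text{for all }\mu'\in U.$$
Such an $x$ is not exceptional.

An exceptional $x$ thus has $\|x-f\|>r/5\ge4a$. By (1) it also has $\|x-f\|\le3\alpha/\varepsilon+2\alpha+r<b/4$. Finally, $\|x-z\|\le\|x-f\|+1.03r\le7\|x-f\|$. Property B gives $\rho(E,z)\le98\tau$, so the pulled cell is light. □

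For Theorem 6 we move a codeword to a point of the convex hull of $H$, and measure how much slack this creates in the multiplicative property. For a probability vector $\lambda$ on $H$, let $c_\lambda$ be its mean and let $V_\lambda=\sum_y\lambda_y\|y-c_\lambda\|^2$. Define
$$\Phi_\mu(\lambda)=\varepsilon V_\lambda+(1+\varepsilon)\|c_\lambda-\mu\|^2=(1+\varepsilon)\sum_y\lambda_y\|y-\mu\|^2-V_\lambda.$$
Let $\sigma(\mu)=\min_\lambda\Phi_\mu(\lambda)$, and let $c(\mu)$ be the mean of a minimizer. This is a weighted form of the dual program for the smallest enclosing ball, whose sparse solutions are studied in [1].

The first expression shows that $\sqrt\sigma$ is $\sqrt{1+\varepsilon}$-Lipschitz. Since $V_\lambda\le\sum_y\lambda_y\|y-\mu\|^2$, the second shows that
$$\varepsilon\,\mathrm{dist}(\mu,H)^2\le\sigma(\mu)\le(1+\varepsilon)\,\mathrm{dist}(\mu,H)^2.\tag{6}$$
Moving a fraction $t$ of $\lambda$ onto a point $y$ changes the variance to $(1-t)V_\lambda+t(1-t)\|y-c_\lambda\|^2$. At a minimizer, the derivative of $\Phi_\mu$ at $t=0$ is nonnegative. That is,
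$$\|y-c(\mu)\|^2+\sigma(\mu)\le(1+\varepsilon)\|y-\mu\|^2\quad\text{for all }y\in H.\tag{7}$$
The slack $\sigma$ lets a whole ball of codewords share one target and one region.

**Lemma 7** *If $0<\alpha^2\le\varepsilon\sigma(u)/8$ and $\|z-c(u)\|\le\alpha$, then $(B(u,\alpha),z)$ is light.*

*Proof:* Write $\sigma=\sigma(u)$, $c=c(u)$, $v=u-c$ and $o=u+v/\varepsilon$. Completing the square gives
$$\psi(x):=\|x-c\|^2+\sigma-(1+\varepsilon)\|x-u\|^2=\varepsilon\big(R^2-\|x-o\|^2\big),$$
where
$$R^2=\frac\sigma\varepsilon+\frac{(1+\varepsilon)\|v\|^2}{\varepsilon^2}\le\frac{2\sigma}{\varepsilon^2}.$$
The set $G=\{\psi\ge\sigma/2\}$ is the ball $B(o,R')$ with $R'^2=R^2-\sigma/(2\varepsilon)\le(1-\varepsilon/4)R^2$. Hence $R>(1+\varepsilon/10)R'$. By (7), $H$ misses the open ball of radius $R$ about $o$. Lemma 6 therefore gives $R'^2p(G)<\tau$.

We have $\|o-c\|=(1+\varepsilon)\|v\|/\varepsilon\le2R'$ and $\alpha\le R'$. So all of $G$ is within $4R'$ of $z$, and $\rho(G,z)\le16\tau$.

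It remains to check that no $x\notin G$ is exceptional. Let $\mu\in B(u,\alpha)$. Using $(X+X')^2\le(1+\varepsilon)(X^2+X'^2/\varepsilon)$ twice, we obtain
$$\begin{aligned}\frac{\|x-z\|^2}{1+\varepsilon}&\le\|x-c\|^2+\frac{\alpha^2}\varepsilon\le(1+\varepsilon)\|x-u\|^2-\frac\sigma2+\frac{\alpha^2}\varepsilon\\&\le(1+\varepsilon)^2\|x-\mu\|^2+\frac{4\alpha^2}\varepsilon-\frac\sigma2\le(1+\varepsilon)^2\|x-\mu\|^2.\end{aligned}$$
The claim follows because $(1+\varepsilon)^3\le(1+2\varepsilon)^2$. □

*Proof of the covering claim in Theorem 6:* Let $\mu$ satisfy (2).

**Case 1: some $y\in H$ is within $\theta r$ of $\mu$.** The scale $\alpha\in[\theta r,2\theta r)$ is admissible, and the construction considers $w=u=z=y$. By (1), a point $x$ exceptional for $(B(y,\alpha),y)$ has $\|x-y\|\le2\alpha/\varepsilon\le\varepsilon r/(5K)$. It is then within $r/4$ of $\mu$, so $D(x)\ge r/4$ and $\|x-y\|\le(\varepsilon/K)D(x)$. Thus $\rho(E,y)\le(\varepsilon/K)^2W\le\tau$, and the search succeeds on a ball containing $\mu$.

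**Case 2: $\mathrm{dist}(\mu,H)>\theta r$.** Put $\sigma=\sigma(\mu)$. Since $f\in H$, (6) gives $\varepsilon\theta^2r^2\le\sigma\le(1+\varepsilon)r^2$. By (2), the scale $\alpha\in(\sqrt{\varepsilon\sigma}/12,\sqrt{\varepsilon\sigma}/6]$ is admissible.

A minimizer $\lambda$ for $\mu$ has $V_\lambda\le\sigma/\varepsilon$ and $\|c_\lambda-\mu\|\le\sqrt\sigma$. The average of $k$ independent samples from $\lambda$ is at expected squared distance $V_\lambda/k$ from $c_\lambda$. (This is Maurey's argument, used for clustering in [14].) So some average $w$ satisfies
$$\|\mu-w\|\le\sqrt\sigma+\sqrt{\sigma/(\varepsilon k)}=h'\sqrt{\sigma/\varepsilon}\le12h'\alpha/\varepsilon.$$
The construction therefore considers a point $u$ within $\alpha$ of $\mu$.

The Lipschitz bound gives $\sigma/2\le\sigma(u)\le4\sigma$. Hence $\alpha^2\le\varepsilon\sigma(u)/8$ and $\|c(u)-u\|\le2\sqrt\sigma\le24\alpha/\sqrt\varepsilon$. One of the tested targets is within $\alpha$ of $c(u)$, and Lemma 7 shows that the search succeeds. □

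### C The Lower Bound

We first treat a single sphere. Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^d$.

**Lemma 8** *Let $0<\beta\le1$ and $0<\delta\le1/200$. Let $\zeta$ map $B(0,1/2)$ onto a finite set $Z$. Suppose that, for each $z\in Z$, the set*
$$E_z=\{x:\|x-z\|^2>(1+\beta)\|x-\mu\|^2\text{ for some }\mu\in\zeta^{-1}(z)\}$$
*has $\omega(E_z)\le\delta$. Then $Z\subseteq B(0,4)$ and $|Z|\ge\frac12(t/\beta)^d$, where*
$$t\ge\frac1C\max\Big\{\sqrt\beta,\ \min\big\{1,\sqrt{\ln(1/\delta)/d}\big\}\Big\}.$$

*Proof:* If $\|z\|>4$, then $E_z$ contains the whole sphere. This proves the first claim.

Put $\ell=\sqrt{\frac12\ln(1/\delta)}$ and $g=\ell/\sqrt{\ell^2+2d}$. A standard Gaussian vector has first coordinate above $\ell$ with probability at least $e^{-(\ell+1)^2/2}/\sqrt{2\pi}\ge e^{-\ell^2}/7$. Independently, the squares of its other coordinates sum to at most $2d$ with probability at least $1/2$. Normalizing the vector shows that, for every unit vector $e$,
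$$\omega\{x:\langle x,e\rangle>g\}\ge\sqrt\delta/14>\delta.\tag{8}$$
Set $t=\frac12\max\{g,\sqrt\beta\}\le\frac12$. It satisfies the stated lower bound.

For $w\in B(0,t)$, put $\mu=w/(1+\beta)$, $z=\zeta(\mu)$ and $v=w-z$. On the unit sphere,
$$\|x-z\|^2-(1+\beta)\|x-\mu\|^2\ge2\langle x,v\rangle-\beta-(\|w\|^2-\|z\|^2).\tag{9}$$
We claim that $\|w\|^2-\|z\|^2\le\beta$. This is immediate if $t=\sqrt\beta/2$. If $t=g/2$, then $\|w\|^2-\|z\|^2\le2\langle w,v\rangle\le g\|v\|$. Were $g\|v\|\ge\beta$, (9) would put the cap $\langle x,v\rangle>g\|v\|$ inside $E_z$, contrary to (8). This proves the claim. By (9), $E_z$ now contains every unit vector $x$ with $\langle x,v\rangle>\beta$.

Fix $z$. Let $Q$ be the closed convex hull of the vectors $\pm v$ arising from all $w$ that lead to $z$. Outside $E_z\cup-E_z$, a unit vector $x$ has $|\langle x,v\rangle|\le\beta$ for all these $v$. So the polar body $Q^\circ$ contains $x/\beta$ for at least half of all directions $x$. Writing $\Omega$ for the volume of the unit ball, we get $\mathrm{vol}(Q^\circ)\ge\beta^{-d}\Omega/2$.

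The Blaschke–Santaló inequality [10] states that $\mathrm{vol}(Q)\,\mathrm{vol}(Q^\circ)\le\Omega^2$ for every convex body symmetric about the origin. Hence $\mathrm{vol}(Q)\le2\beta^d\Omega$, which also holds if $Q$ has empty interior. The translates $z+Q$ cover $B(0,t)$, and the bound on $|Z|$ follows. □

To obtain the factor $K/\varepsilon$, we use many spheres of different radii, each accounting for the same amount of distortion.

*Proof of Theorem 2:* If $K/\varepsilon<10^6$, the claimed bound is at most $1$ for small enough $c_0$. Assume otherwise, and put
$$G=\Big\lceil\frac{e^{-d}K}{10^6\varepsilon}\Big\rceil,\qquad\delta=\frac{1000\,G\varepsilon}K\le\frac{1000\varepsilon}K+\frac{e^{-d}}{1000}.$$
Then $\delta\le1/200$ and $\ln(1/\delta)\ge\min\{d,L/3\}$.

For $j=1,\dots,G$, take the sphere of radius $R_j=4^j$ about $o_j=8R_je_1$. Spread mass $\kappa/R_j^2$ uniformly over it, where $\kappa$ makes the total mass $1$.

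To obtain a training set, cut sphere $j$ into finitely many pieces of positive measure and diameter at most $\varepsilon R_j/200$. Represent each piece by distinct training points that are within $\varepsilon R_j/100$ of every point of the piece. For large enough $n$, their empirical mass can be made to agree with the mass of the piece to within ten percent. A single codeword at the origin shows that $\Delta\le100G\kappa$.

Take any data net for this training set. Fix $j$ and $z$. Let $\omega_z$ be the fraction of sphere $j$ consisting of points $x$ such that
$$\|x-z\|^2>(1+2\varepsilon)\|x-\mu\|^2\quad\text{for some }\mu\in B(o_j,R_j/2)\text{ with }\zeta(\mu)=z.$$
Here $\|x-\mu\|\ge R_j/2$, and $\sqrt{1+2\varepsilon}-\sqrt{1+\varepsilon}\ge\varepsilon/3$. So every representative $x'$ of a piece containing such an $x$ satisfies
$$\|x'-z\|^2>(1+\varepsilon)\|x'-\mu\|^2\ge(0.49R_j)^2.$$
The multiplicative property forces $x'\in A_z$. The additive property then gives
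$$\frac{\omega_z\kappa}{10}\le\rho(A_z,z)\le\frac{100\,G\kappa\varepsilon}K,$$
that is, $\omega_z\le\delta$.

After rescaling, Lemma 8 applies to sphere $j$ with $\beta=2\varepsilon$, and its parameter satisfies $t\ge h/C$. So $B(o_j,4R_j)$ contains at least $\frac12(h/(2C\varepsilon))^d$ net points. These $G$ balls are disjoint, and $G\ge e^{-d}K/(10^6\varepsilon)$. Summing over $j$ proves the theorem. □

## VII Discussion

### A Other Uses of the Nets

Theorem 1 meets the definition of [6] without any relaxation. Any argument that uses only the additive and multiplicative properties may therefore use the smaller nets. Section VII-B of [6] announces several applications of data nets to network vector quantization. Theorem 2 shows that, in fixed dimension, a further worst-case saving of more than a constant factor requires a weaker object. Theorem 7 provides one for problems in which the codewords are centroids.

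### B Remaining Questions

Theorems 1 and 2 differ by the factor $(C/c_0)^d$, and we have not determined the correct base. The training sets in the lower bound are very large, so they do not exclude better bounds that depend on $n$. Finally, the degree of the polynomial in $K/\varepsilon$ that multiplies $n$ in our running times has not been optimized, and it is higher than in Theorem 1 of [6].

## References

[1] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Trans. Algorithms*, 6(4), 2010.

[2] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms*, 21:579–597, 1996.

[3] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846, 2026.

[4] V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. A new coreset framework for clustering. In *Proc. STOC*, pages 169–182, 2021.

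[5] V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. Deterministic clustering in high dimensional spaces: sketches and approximation. In *Proc. FOCS*, 2023.

[6] M. Effros and L. J. Schulman. Deterministic clustering with data nets. ECCC Report No. 50, 2004.

[7] G. Frahling and C. Sohler. Coresets in dynamic geometric data streams. In *Proc. STOC*, 2005.

[8] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38:293–306, 1985.

[9] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[10] P. M. Gruber. *Convex and Discrete Geometry*. Springer, 2007.

[11] S. Har-Peled and A. Kushal. Smaller coresets for k-median and k-means clustering. *Discrete Comput. Geom.*, 37:3–19, 2007.

[12] S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. In *Proc. STOC*, 2004.

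[13] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 35:1148–1184, 2006.

[14] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Proc. SoCG*, 1994.

[15] R. Jaiswal, M. Kumar, and P. Yadav. Improved analysis of $D^2$-sampling based PTAS for k-means and other clustering problems. arXiv:1401.3685, 2014.

[16] S. Joshi, R. V. Kommaraju, J. M. Phillips, and S. Venkatasubramanian. Comparing distributions and shapes using the kernel distance. In *Proc. SoCG*, 2011.

[17] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. A local search approximation algorithm for k-means clustering. *Comput. Geom.*, 28:89–112, 2004.

[18] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *Proc. COLT*, 2019.

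[19] J. Matoušek. On approximate geometric k-clustering. *Discrete Comput. Geom.*, 24:61–84, 2000.

[20] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 32:816–832, 2003.

[21] R. R. Mettu and C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 56:35–60, 2004.
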